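\documentclass[conference,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\logt}{\log_{2}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\defn}{\triangleq}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the Graves--Wong source partitioning theorem
  by bounding a conditional variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We revisit the relation between image size and entropy for a fixed
  finite family of discrete memoryless channels with finite alphabets.
  Graves and Wong proved that, for large $n$, every set of input
  sequences of length $n$ splits into $O(n)$ cells on which the two
  agree: for each cell and channel, the image size exponent is within
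  a prescribed $\epsilon$ of the normalized output entropy under a
  uniform input. We give a short, self-contained proof of this
  theorem. It uses one variance bound in place of quasi-images and the
  blowing-up lemma, treats all channels at once, and allows zero
  transition probabilities.
\end{abstract}

\section{Introduction}
K{\"o}rner and Marton \cite{KM77} studied the images of a set through
two channels as a tool for multi-user communication. The resulting
theory, with its applications to source and channel networks, is
presented in \cite[Chs.~15--16]{CK}.

Take $D$ discrete memoryless channels $P_{Y_1|X},\ldots,P_{Y_D|X}$ and
a set $A\subseteq\mcf{X}^n$. There are two natural ways to measure how
far the $i$th channel spreads $A$. The \emph{entropy characterization
problem} concerns the possible joint values of normalized conditional
entropies, which are averages of terms of the form
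\[
\frac1n H(X^n|X^n\in A), \qquad \frac1n H(Y_i^n|X^n\in A).
\]
The \emph{image size characterization problem} concerns instead the
exponents
\[
\frac1n\logt\abs{A}, \qquad \frac1n\logt g^n_{Y_i|X}(A,\eta),
\]
where $g^n_{Y_i|X}(A,\eta)$ is the least size of an output set that
has probability at least $\eta$ under every input in $A$. The two
problems have different achievable regions in general
\cite[Ch.~15]{CK}. Graves and Wong \cite[Theorems~1 and~2]{GW14}
showed that the difference can be removed by partitioning. If $X^n$ is
uniform on $A$ and $n$ is large, then $A$ splits into $O(n)$ cells on
each of which the two lists of quantities agree to within a prescribed
$\epsilon$.

Their proof rests on five lemmas. It slices the output space according
to the information spectrum and converts quasi-images into images with
a strengthened form of \cite[Lemma~6.6]{CK}, a consequence of the
blowing-up lemma. A case analysis then bounds the image size by the
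entropy, and the reverse bound is taken from \cite[Lemma~15.2]{CK}.
The channels are treated in turn, so the estimates for earlier
channels must be recovered each time the set shrinks. Later work by
the same authors covers multiple messages \cite{GW15} and information
stability for general inputs \cite{GW18}, again through quasi-images
and blowing up. We do not reprove those extensions. Related work on
second-order bounds includes \cite{LHV}, which replaces blowing up by
reverse hypercontractivity, and the image bounds of \cite{Cao}.

Here we prove both theorems of \cite{GW14} from one observation. For
most inputs $x^n\in A$, the variable $-\logt P_{Y^n}(Y^n)$ has
variance $O(n)$ given $X^n=x^n$. We sort the inputs by the conditional
mean of this variable. On a large class of inputs with nearly the same
mean, that mean determines both the entropy and the image size.

The closest precedent for the variance bound is due to Polyanskiy and
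Verd{\'u} \cite[proof of Theorem~5]{PV}. They express the change of
$\log P_{Y^n}$ in one coordinate through the conditional law of that
coordinate given the others, and apply a Poincar{\'e} inequality. This
bounds the variance for every input, provided the channel has no
zeros. For channels with zeros they turn to blowing up. The point added
here is that averaging over the input removes the need for positivity,
and that the averaged bound suffices for partitioning. The counting of
typical sequences that we use is standard \cite{Han}. The use of the
information spectrum in this problem, and the greedy passage from one
cell to a partition, come from \cite{GW14}.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:lemmas}
proves the variance bound. Section~\ref{sec:mt} deduces the two
theorems, and Section~\ref{sec:conc} records a quantitative
consequence of the proof.

\section{Notation}\label{sec:notation}
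All alphabets are finite, and $[a:b]\defn\{a,a+1,\ldots,b\}$. The
$n$-fold memoryless extension of a channel $P_{Y|X}$ is written
$P^n_{Y|X}$. An \emph{$\eta$-image} of a nonempty set
$S\subseteq\mcf{X}^n$ is any $B\subseteq\mcf{Y}^n$ with
$\min_{x^n\in S}P^n_{Y|X}(B|x^n)\geq\eta$, and $g^n_{Y|X}(S,\eta)$ is
the least cardinality of such a set. A uniform input on $S$ produces
the output distribution
\[
P_S(y^n)\defn\frac{1}{\abs{S}}\sum_{x^n\in S}P^n_{Y|X}(y^n|x^n).
\]
By $H(\,\cdot\,|X^n\in S)$ we mean entropy conditioned on the
\emph{event} $\{X^n\in S\}$. Thus, if $X^n$ is uniform on any set
containing $S$, then $H(Y^n|X^n\in S)=H(P_S)$, which does not depend
on the containing set. Relative entropy in bits is denoted by
$D_{\mathrm{KL}}$.

\section{Information Spectrum Concentration}\label{sec:lemmas}
We need the Efron--Stein inequality \cite{ES,Steele}. Its standard
proof \cite[Theorem~3.1]{BLM} is included for completeness.

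\begin{lemma}\label{lem:es}
  Let $F$ be a real function of independent random variables
  $Z_1,\ldots,Z_n$, each taking finitely many values. For
  $j\in[1:n]$, let $F_j$ be a real function of $(Z_l)_{l\neq j}$. Then
  \[
  \Var F\leq\sum_{j=1}^n\E\big[(F-F_j)^2\big].
  \]
\end{lemma}
\begin{IEEEproof}
  Let $G_j\defn\E[F|(Z_l)_{l\neq j}]$. By independence,
  \begin{align*}
  \Delta_j&\defn\E[F|Z_1,\ldots,Z_j]-\E[F|Z_1,\ldots,Z_{j-1}]\\
  &=\E[F-G_j|Z_1,\ldots,Z_j].
  \end{align*}
  The $\Delta_j$ are martingale differences with sum $F-\E F$, so
  $\Var F=\sum_j\E[\Delta_j^2]$. Jensen's inequality gives
  $\E[\Delta_j^2]\leq\E[(F-G_j)^2]$. This is at most $\E[(F-F_j)^2]$,
  because conditional expectation minimizes mean square error.
\end{IEEEproof}

Now let $X^n$ have any distribution on $\mcf{X}^n$, and let $Y^n$ be
the resulting output of $P^n_{Y|X}$. For $y^n$ and $x^n$ of positive
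probability, define the finite nonnegative quantities
\begin{align*}
h(y^n)&\defn-\logt P_{Y^n}(y^n),\\
\mu(x^n)&\defn\E[h(Y^n)|X^n=x^n],\\
v(x^n)&\defn\Var[h(Y^n)|X^n=x^n].
\end{align*}

\begin{lemma}\label{lem:var}
  For every $n$, every input distribution and every discrete
  memoryless channel,
  \[
  \E[v(X^n)]\leq 2n\abs{\mcf{Y}}.
  \]
\end{lemma}
\begin{IEEEproof}
  Write $Z_j$ for the $j$th letter of $Y^n$ and $U_j$ for the
  remaining $n-1$ letters. Given $X^n=x^n$, the $Z_j$ are independent.
  Apply Lemma~\ref{lem:es} under this conditional law, with $F=h(Y^n)$
  and $F_j=-\logt P_{U_j}(U_j)$:
  \[
  v(x^n)\leq\sum_{j=1}^n
  \E\Big[\big(\logt P_{Z_j|U_j}(Z_j|U_j)\big)^2\,\Big|\,X^n=x^n\Big].
  \]
  Here $P_{U_j}$ and $P_{Z_j|U_j}$ are computed from $P_{Y^n}$, so
  they do not depend on $x^n$. Averaging over $x^n$ therefore turns
  the $j$th term into
  \[
  \sum_{u}P_{U_j}(u)\sum_{z\in\mcf{Y}}
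  P_{Z_j|U_j}(z|u)\big(\logt P_{Z_j|U_j}(z|u)\big)^2,
  \]
  with terms of probability zero omitted. This is at most
  $2\abs{\mcf{Y}}$, since $p(\logt p)^2\leq 4/(e\ln 2)^2<2$ for
  $p\in(0,1]$.
\end{IEEEproof}

\section{Image Size Characterization}\label{sec:mt}
Theorems~\ref{thm:main} and~\ref{thm:partition} are those of
\cite{GW14}, with explicit constants. Given $\eta\in(0,1)$,
$\epsilon>0$ and channels $P_{Y_i|X}$, $i\in[1:D]$, put
\[
\delta\defn\frac{\epsilon}{3},\quad
C\defn 6\sum_{i=1}^D\abs{\mcf{Y}_i},\quad
\rho\defn\frac12\Big(1+\frac{C}{\delta}\Big)^{-D}.
\]
The only requirements on the blocklength are
\begin{equation}\label{eq:n}
\frac{C}{n\delta^2}\leq\min\Big\{\frac{\eta}{2},\,1-\eta\Big\}
\quad\text{and}\quad
\logt\frac{2}{\rho\eta}\leq n\delta .
\end{equation}
They hold for all sufficiently large $n$, and they involve neither the
source set nor the transition probabilities. Below, $Y_i^n$ is the
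output of $P^n_{Y_i|X}$ on input $X^n$.

\begin{theorem}\label{thm:main}
  Suppose that $n$ satisfies \eqref{eq:n} and that $X^n$ is uniform on
  a nonempty set $A\subseteq\mcf{X}^n$. Then some $A'\subseteq A$ with
  $\abs{A'}\geq\rho\abs{A}$ has the following properties:
  \begin{enumerate}
  \item $0\leq\frac1n\logt\abs{A}-\frac1n\logt\abs{A'}\leq\epsilon$;
  \item $H(X^n|X^n\in A')=\logt\abs{A'}$;
  \item for every $i\in[1:D]$,
  \[
  \Big|\frac1n H(Y_i^n|X^n\in A')
  -\frac1n\logt g^n_{Y_i|X}(A',\eta)\Big|\leq\epsilon .
  \]
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  \emph{Choice of $A'$.} Let $h_i,\mu_i,v_i$ be the functions of
  Section~\ref{sec:lemmas} for the $i$th channel. We have
  $\E[\mu_i(X^n)]=H(Y_i^n)\leq n\abs{\mcf{Y}_i}$. Together with
  Lemma~\ref{lem:var}, this shows that $\sum_i(\mu_i+v_i)$ has average
  at most $nC/2$ on $A$. By Markov's inequality, at least half of the
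  $x^n\in A$ satisfy
  \begin{equation}\label{eq:good}
  \mu_i(x^n)\leq nC \text{ and } v_i(x^n)\leq nC
  \quad\text{for all } i .
  \end{equation}
  Sort these sequences by the vector
  $\big(\lfloor\mu_i(x^n)/(n\delta)\rfloor\big)_{i=1}^D$, which takes
  at most $(1+C/\delta)^D$ values, and let $A'$ be a largest class.
  Then $\abs{A'}\geq\rho\abs{A}$. This gives 1), since
  $\logt(1/\rho)\leq n\delta$ by \eqref{eq:n}. Property 2) holds
  because $X^n$ is conditionally uniform on $A'$.

  To prove 3), fix $i$ and drop it from the notation. Let $t$ be the
  average of $\mu$ over $A'$. The construction gives
  \begin{align}
  \abs{\mu(x^n)-t}&\leq n\delta
  &&\text{for } x^n\in A', \label{eq:mean}\\
  P_{A'}(y^n)&\leq P_A(y^n)/\rho
  &&\text{for } y^n\in\mcf{Y}^n. \label{eq:dom}
  \end{align}
  We compare both the entropy and the logarithm of the image size
  with $t$.

  \emph{Entropy.} Since $h=-\logt P_A$,
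  \[
  t=\sum_{y^n}P_{A'}(y^n)h(y^n)
  =H(P_{A'})+D_{\mathrm{KL}}(P_{A'}\|P_A).
  \]
  The relative entropy is nonnegative, and by \eqref{eq:dom} it is at
  most $\logt(1/\rho)\leq n\delta$. Hence
  \begin{equation}\label{eq:H}
  t-n\delta\leq H(Y^n|X^n\in A')\leq t .
  \end{equation}

  \emph{Image size.} Define
  \[
  T\defn\big\{y^n: 2^{-t-2n\delta}\leq P_A(y^n)\leq
  2^{-t+2n\delta}\big\}.
  \]
  For $x^n\in A'$, \eqref{eq:mean} shows that $Y^n\notin T$ forces
  $\abs{h(Y^n)-\mu(x^n)}>n\delta$. So by Chebyshev's inequality,
  \eqref{eq:good} and \eqref{eq:n},
  \begin{equation}\label{eq:T}
  P^n_{Y|X}(T^c|x^n)\leq\frac{nC}{(n\delta)^2}
  \leq\min\Big\{\frac{\eta}{2},\,1-\eta\Big\}.
  \end{equation}
  Thus $T$ is an $\eta$-image of $A'$, and
  $\abs{T}\leq 2^{t+2n\delta}$ because $P_A(T)\leq1$.

  Conversely, let $B$ be any $\eta$-image of $A'$. By \eqref{eq:T},
  $P^n_{Y|X}(B\cap T|x^n)\geq\eta/2$ for each $x^n\in A'$. Averaging
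  over $A'$ and using \eqref{eq:dom},
  \[
  \frac{\eta}{2}\leq P_{A'}(B\cap T)\leq\frac{P_A(B\cap T)}{\rho}
  \leq\frac{\abs{B}\,2^{-t+2n\delta}}{\rho}.
  \]
  As $\rho\eta/2\geq2^{-n\delta}$ by \eqref{eq:n}, we get
  $\abs{B}\geq2^{t-3n\delta}$. Therefore
  \begin{equation}\label{eq:g}
  t-3n\delta\leq\logt g^n_{Y|X}(A',\eta)\leq t+2n\delta .
  \end{equation}
  The quantities bounded in \eqref{eq:H} and \eqref{eq:g} differ by at
  most $3n\delta=n\epsilon$, which is 3).
\end{IEEEproof}

\begin{theorem}\label{thm:partition}
  Let $\Gamma\defn1+\rho^{-1}\ln\abs{\mcf{X}}$. Suppose that $n$
  satisfies \eqref{eq:n} and that $X^n$ is uniform on a nonempty set
  $A\subseteq\mcf{X}^n$. Then $A$ is a disjoint union of
  $m\leq n\Gamma$ nonempty sets $A_1,\ldots,A_m$ such that, for every
  $k\in[1:m]$:
  \begin{enumerate}
  \item $H(X^n|X^n\in A_k)=\logt\abs{A_k}$;
  \item for every $i\in[1:D]$,
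  \[
  \Big|\frac1n H(Y_i^n|X^n\in A_k)
  -\frac1n\logt g^n_{Y_i|X}(A_k,\eta)\Big|\leq\epsilon .
  \]
  \end{enumerate}
\end{theorem}
\begin{IEEEproof}
  As in \cite{GW14}, we remove one cell at a time. Start with
  $R_0\defn A$. While $R_{k-1}$ is nonempty, let $A_k$ be the subset
  that Theorem~\ref{thm:main} provides for a uniform input on
  $R_{k-1}$, and put $R_k\defn R_{k-1}\setminus A_k$. The entropies
  and image sizes of $A_k$ do not depend on the set from which it was
  extracted, so 1) and 2) hold. Each step removes at least a fraction
  $\rho$ of what remains. Hence the process stops after some number
  $m$ of steps, and
  \[
  1\leq\abs{R_{m-1}}\leq(1-\rho)^{m-1}\abs{A}
  \leq e^{-\rho(m-1)}\abs{\mcf{X}}^n .
  \]
  It follows that $m\leq1+n\rho^{-1}\ln\abs{\mcf{X}}\leq n\Gamma$.
\end{IEEEproof}

\section{Concluding Remark}\label{sec:conc}
Because \eqref{eq:n} is explicit, $\epsilon$ may shrink with $n$. Keep
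$\eta$, $D$ and the alphabets fixed, and take
\[
\epsilon=\frac{3\kappa}{\sqrt n},\qquad
\kappa\defn\sqrt{\frac{C}{\min\{\eta/2,\,1-\eta\}}}.
\]
The first condition in \eqref{eq:n} then holds with equality. The
second holds for large $n$, since $1/\rho=O(n^{D/2})$ and
$n\delta=\kappa\sqrt n$. Theorem~\ref{thm:partition} now splits any
nonempty $A\subseteq\mcf{X}^n$, with $X^n$ uniform on $A$, into
$O(n^{1+D/2})$ cells satisfying
\[
\big|H(Y_i^n|X^n\in A_k)-\logt g^n_{Y_i|X}(A_k,\eta)\big|
\leq3\kappa\sqrt n
\]
for all $i$ and $k$. The index of the cell still costs only
$O(\log n)$ bits. Once it is given, the output entropies and
logarithmic image sizes of the cell agree to within $O(\sqrt n)$ bits.

\end{document}
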